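\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TM}{\mathbb{T}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Net}{\mathcal{V}}
\DeclareMathOperator{\Relu}{ReLU}

\title{On the Number of Contexts Needed for Turing Complete Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed softmax transformer that must answer with positive confidence is not Turing complete, while an agent that can search and rewrite an external memory is. We ask how much of the agent is needed for this gain. We remove the memory and its tools. What remains is a finite-state router that reads the input letter by letter and keeps $k$ contexts, each of which it can extend, submit to the transformer, or clear. Its output must survive small changes of the weights and small errors in the logits.
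We prove that the threshold for Turing completeness is exactly three contexts. With two, such an agent decides only regular languages, however large its transformer is. With three, a one-layer transformer of width two suffices to memorize every Turing machine. Six contexts suffice without any clearing, and four suffice for an untrained Gaussian transformer with probability tending to one as the vocabulary grows. Tools remain essential for speed: with any fixed number of contexts, arithmetic takes at least doubly exponential time.
\end{abstract}

\section{Introduction}

Whether a transformer can carry out every algorithm depends on what is held fixed. With chain of thought (CoT), transformers are Turing complete under hard attention \citep{perez,merrill}, under softmax attention with length-dependent scaling \citep{jiang}, and at constant bit size when the window grows \citep{liwang}. \citet{qiao} considered one fixed softmax transformer on inputs of all lengths. They showed that a single token has vanishing influence on the logits of a long context, and deduced that such a transformer is not Turing complete if it must answer with positive confidence. They then constructed a Turing complete agent, and asked which agent structure is strongest when the transformers in it have a fixed size.

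Their agent differs from a single transformer in two ways. It has tools that find and rewrite a marked place in an external memory, and it calls the model on more than one context. The tools already amount to a Turing tape, so one may suspect that they are the whole explanation. When model calls are local and finite-state, this is a theorem: a finite population of append-only agents is a finite automaton \citep{salishev}. We study the second difference on its own, for transformers that attend to their whole context.

\medskip
{\bf Question 1. Can an agent without memory tools be Turing complete, and how many contexts does it need?}
\medskip

Our agent has a finite-state router and $k$ contexts. The router can append a token to a context, ask the transformer for the next token of a context, or clear a context. It cannot look at a context in any other way. We require the agent to be \emph{robust}: it must remain correct when the weights are slightly perturbed, and when an adversary picks each answer among the tokens whose logits are close to the maximum. This excludes constructions that rely on exact cancellation. We obtain a sharp answer (Theorems~\ref{th-two} and~\ref{th-three}).

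\begin{theorem}[Informal]
\label{th-i1}
(1) A robust agent with one or two contexts decides only regular languages.
(2) Robust agents with three contexts are Turing complete.
(3) With six contexts, they are Turing complete even if no token is ever removed.
\end{theorem}

The positive parts use the very effect that limits a single transformer. Because attention dilutes every token, the number of new tokens needed to change the answer on a context is proportional to its length. A context is therefore an inaccurate timer. We show that three such timers can count exactly, and that two cannot.

\citet{qiao} also proved that, under a restriction on the CoT, a randomly trained transformer is Turing complete with probability zero. This suggests a second question.

\medskip
{\bf Question 2. Do such agents need special weights, and what do memory tools still add?}
\medskip

The answers are as follows (Theorems~\ref{th-random} and~\ref{th-time}).

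\begin{theorem}[Informal]
\label{th-i2}
(1) Four contexts make any transformer robustly Turing complete, provided that a long repetitive prefix can change its answer to some token. An untrained Gaussian transformer has this property with probability tending to one as the vocabulary grows.
(2) With any fixed number of contexts, a robust agent needs superpolynomial time for every nonregular language, and at least doubly exponential time for arithmetic.
\end{theorem}

To summarize, the paper makes three contributions.
\begin{enumerate}
\item We prove that two contexts add nothing to the finite-state router, for transformers of every depth and width.
\item We prove that three contexts give Turing completeness on an open set of weights, and that four do so for most untrained transformers.
\item We prove an unconditional gap in running time between agents with and without memory tools.
\end{enumerate}

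\section{Related Work}

\noindent{\bf The power of one transformer.}
Among the Turing completeness results above, the closest in method is that of \citet{jiang}, who simulate counter machines by comparing token counts exactly. Robustness rules out such comparisons. \citet{yingao} obtain Turing completeness by feeding back continuous hidden states. On the negative side, the dilution of single tokens was observed by \citet{hahn}, and \citet{qiao} found its exact order under causal masking. \citet{pasten} proved that the output is continuous in the relative Hamming distance between words of equal length. Our Lemma~\ref{lem-profile} is a variant for words of different lengths, in the topology of word limits \citep{han}.

\medskip
\noindent{\bf Agents and context management.}
A language model with read-write memory is universal \citep{schuurmans,qiao}, and \citet{cui} showed that the power of a fixed model depends strongly on how its context is managed. The closest work is that of \citet{salishev}, who proved the collapse mentioned above and showed that two transcripts with a pop operation are universal. Theorem~\ref{th-i1}(3) shows that the collapse fails for softmax attention over the whole transcript, even when the logits have only constant accuracy. \citet{lewandowski} obtain universal computation from random models by learning a codebook, and \citet{liu} show that a large random transformer can simulate smaller ones. In Theorem~\ref{th-i2}(1), the random transformer instead supplies the unbounded memory.

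\medskip
\noindent{\bf Computation under noise.}
Robust systems with a compact state space often recognize only regular languages \citep{rabin,maass}, although undecidability can survive perturbations in hybrid systems \citep{henzinger}. Compactness alone does not settle our question, since the lengths of the contexts range over a noncompact set and can be compared. We also use the prime-power encoding of \citet{minsky} and the state-counting argument of \citet{moore}.

\section{Notation and Model}
\label{sec-model}

\subsection{Transformer}

We use the architecture of \citet{qiao}, with real weights. Let $\Sigma$ be a finite vocabulary. For a nonempty word $s$, let $x_j^0$ be the embedding of its $j$-th token $s[j]$. Layer $\ell\in\{1,\dots,L\}$ computes
\[
z_j=x_j^{\ell-1}+\sum_{r}\sum_{i\le j}p^{\ell,r}_{j,i}\,x_i^{\ell-1}W^V_{\ell,r},
\qquad
x_j^\ell=G_\ell(z_j):=z_j+\Relu(z_jE_\ell+b_\ell)E'_\ell .
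\]
Here $r$ ranges over the heads, and $(p^{\ell,r}_{j,i})_{i\le j}$ is the softmax of the scores $x_j^{\ell-1}W^Q_{\ell,r}A_{j-i}W^K_{\ell,r}(x_i^{\ell-1})^\top$. The RoPE matrix $A_n$ rotates coordinate planes by the angles $n\omega_1,n\omega_2,\dots$. As in \citet{qiao}, the frequencies $\omega_i$ count as parameters. The logit vector $\F(s)$ is an affine function of $x^L_{|s|}$. It has one entry for each token and one for the end symbol.

By induction on the layers, all states and scores are bounded uniformly in $s$. Hence
\begin{equation}
\label{eq-dilute}
p^{\ell,r}_{j,i}=\Theta(1/j),
\end{equation}
with constants that are uniform over bounded sets of parameters.

\subsection{Agents without Memory Tools}

\begin{definition}
\label{def-agent}
A \emph{$k$-context agent} consists of a transformer $\F$, $k$ words called \emph{contexts}, which start empty, and a deterministic finite automaton called the \emph{router}. Each router state carries one of the following instructions.

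(a1) \emph{Append} a specified token to context $i$.

(a2) \emph{Ask} $\F$ for a next token on context $i$. An empty context returns a fixed token.

(a3) \emph{Clear} context $i$.

(a4) \emph{Read} the next input letter, or an end marker after which nothing more is read.

(a5) \emph{Print} a specified output letter, or \emph{halt}.

\noindent The next router state depends only on the current one and on the value returned by (a2) or (a4).
\end{definition}

The router is a finite table, so all unbounded memory lies in the contexts and is reached only through attention. Ordinary CoT generation alternates (a2) and (a1) on one context.

\begin{definition}
\label{def-robust}
A \emph{$c$-run} is a run in which every answer $a$ on a nonempty context $s$ satisfies $\F_a(s)\ge\max_b\F_b(s)-c$. An agent computes a partial function $f$ \emph{robustly} if there is $c>0$ with the following property: after each parameter of $\F$ is changed by at most $c$, every $c$-run on every input $x$ in the domain of $f$ halts and prints $f(x)$.

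If $f$ is computed by a Turing machine $\TM$, the agent \emph{robustly memorizes} $\TM$. If $f$ is the indicator of a language, the agent \emph{robustly decides} that language.
\end{definition}

The $c$-runs include greedy decoding with logit errors up to $c/2$, and every outcome of min-$p$ sampling \citep{nguyen} with $p=e^{-c}$. Unlike positive confidence, the definition allows near ties, as long as both choices lead to the right output.

\begin{remark}
Some access to single input letters, such as (a4), is unavoidable. By \citet{qiao}, changing one non-final token of a word of length $n$ changes the logits by $O(\ln^{L-1}n/n)$. If the input were available only as a prompt, a greedy run on a long input would thus be a $c$-run on its neighbors. No number of contexts would then decide parity.
\end{remark}

\section{Limitations of Agents without Memory Tools}
\label{sec-neg}

Call $\F$ \emph{periodic} if all its frequencies are rational multiples of $\pi$, so that $A_{n+P}=A_n$ for some integer $P\ge1$. This includes transformers without positional encoding. Periodic transformers are dense in the parameter space. We may therefore assume in this section that $\F$ is periodic, after which we use only the correctness of all $c$-runs. For an agent that decides a language, we also assume that the verdict is kept in the router state until it halts.

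\subsection{A Long Context Has a Finite Description up to Scale}

The \emph{color} of position $j$ of $s$ is $(s[j],\,j\bmod P)$. Let $\Gamma$ be the set of colors. For a factor $e$ of $s$, let $\#e\in\R^\Gamma$ be its vector of color counts. The norm $\|\cdot\|$ on $\R^\Gamma$ is the $\ell_1$ norm. Given $\varepsilon\in(0,1/2)$, put $\rho=1+\varepsilon$ and fix $M$ with $\rho^{-M}\le\varepsilon$. Fix also a finite set $\Net$ of probability vectors on $\Gamma$ such that every probability vector is within $\varepsilon/2$ of one of them.

\begin{definition}
A word has \emph{shape} $(v_1,\dots,v_M)\in\Net^M$ at \emph{scale} $h$ if it contains disjoint factors $e_M,\dots,e_1$, in this order, such that
\[
\|\#e_j-h\rho^{-j}v_j\|\le2\varepsilon h\rho^{-j}\qquad(1\le j\le M),
\]
and at most $10h$ tokens lie outside them. These factors are called \emph{blocks}.
\end{definition}

\begin{lemma}
\label{lem-shape}
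For every periodic $\F$ and $\eta>0$, there are $\varepsilon$ and a power $h_0$ of $\rho$ with the following properties.

(1) Every word $s$ with $|s|\ge h_0/\varepsilon$ has a shape at scale $h$, the largest power of $\rho$ not exceeding $\varepsilon|s|$. This holds even with $\varepsilon$ in place of $2\varepsilon$ and $3h$ in place of $10h$.

(2) If $s,s'$ have the same last color, and the same shape at scales $h,h'\ge h_0$, then $\|\F(s)-\F(s')\|_\infty\le\eta$.

(3) If moreover $\rho^{-1}\le h/h'\le\rho$, then $\|\F(sz)-\F(s'z)\|_\infty\le\eta$ for every word $z$.
\end{lemma}
\begin{proof}[Proof idea]
On long words, attention averages approach integrals against the distribution of colors along the word. A shape determines this distribution up to $O(\varepsilon)$. Appendix~\ref{app-shape} gives the full proof.
\end{proof}

For each word we fix one shape as in (1), and call it and its scale \emph{canonical}. The \emph{type} of $s$ consists of its canonical shape, canonical scale and last color. If $|s|<h_0/\varepsilon$, the type is $s$ itself. Words of length at most $t$ have $O(\ln t)$ types, and words of the same type satisfy the conclusion of (3).

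\subsection{Two Contexts Decide Only Regular Languages}

\begin{theorem}
\label{th-two}
Every language that is robustly decided by an agent with at most two contexts is regular. In particular, these agents are not Turing complete.
\end{theorem}
\begin{proof}[Proof idea]
By Lemma~\ref{lem-shape}, the only unbounded information in a configuration is the pair of logarithmic scales. An adversary who chooses the answers can make each scale grow slightly faster or slower. Hence the smaller logarithmic scale and the difference of the two matter only up to a small relative error. If at most $N$ input letters remain, values above $N^3$ can be used up only in loops that read no input, and the adversary can make all such values leave a loop in the same way. So only $(\ln N)^{O(1)}$ classes of prefixes can be distinguished by suffixes of length at most $N$. A nonregular language has more than $N$ such classes. Appendix~\ref{app-two} gives the full proof.
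\end{proof}

The router alone can decide any regular language, so the theorem characterizes the languages of these agents exactly.

\subsection{More Contexts Do Not Give Efficient Computation}

A \emph{configuration} consists of the router state and the contexts. For a word $w$, let $C(w)$ be the configuration of the greedy run just after $w$ has been read, or its final configuration if it halts earlier.

\begin{theorem}
\label{th-time}
Consider a robust $k$-context agent. Let $T(n)$ bound the number of instructions in all runs covered by Definition~\ref{def-robust} on inputs of length at most $n$.

(1) If the agent decides a nonregular language, then $T(n)\ge\exp(\Omega(n^{1/k}))$.

(2) If it evaluates decimal arithmetic expressions, then $T(2m+1)\ge\exp(\Omega(10^{m/k}))$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem-shape} with $\eta=c/2$. Suppose that $C(w)$ and $C(w')$ have the same router state and the same $k$ types. Then, on any remaining input, the answers of the greedy run from $C(w)$ also form a $c$-run from $C(w')$. Within $T$ instructions, only $O(\ln^kT)$ combinations of state and types can occur.

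In (1), the minimal automaton of the language is infinite. Words of length at most $n$ therefore reach at least $n+1$ of its states, and $n+1\le O(\ln^kT(n))$.

In (2), consider the prefixes ``$x-$'', where $x$ has $m$ digits. Whatever has been printed after such a prefix is a prefix of ``$0$'', since the input may continue with $x$. If $x\ne x'$ gave the same state, types and printed text, some $c$-run on ``$x'-x$'' would print $0$. Hence $9\cdot10^{m-1}\le O(\ln^kT(2m+1))$.
\end{proof}

The agent of \citet{qiao} evaluates arithmetic in polynomial time. No fixed number of additional contexts can replace its tools in this respect.

\section{Memorizing Turing Machines with Three Contexts}
\label{sec-pos}

\subsection{Three Contexts Are Turing Complete}

Let $\F_\circ$ be the following transformer with vocabulary $\{+1,-1\}$, one layer, one head and width two. The token $\pm1$ is embedded as $(\pm1,0)$. We set $W^Q=W^K=0$ and $W^V=-2I$, and the feedforward weights are zero. The first coordinate of the last state is then
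\begin{equation}
\label{eq-g}
g(s)=s[|s|]-\frac{2}{|s|}\sum_js[j].
\end{equation}
The logits of $\pm1$ are $\pm g(s)$, and the logit of the end symbol is $-1$. Thus $\F_\circ$ repeats its last token until that token fills about three quarters of the context.

\begin{theorem}
\label{th-three}
Every Turing machine is robustly memorized by a three-context agent with transformer $\F_\circ$. It is also robustly memorized by a six-context agent with transformer $\F_\circ$ that never clears a context.
\end{theorem}
\begin{proof}[Proof idea]
Extending a context until the answer flips multiplies its length by an uncontrolled factor between $2$ and $4$. Doing this to one context for every token added to another turns a length $t$ into $2^{\Theta(t)}$. After $r$ such operations the length is very uncertain, but the possible lengths for different $r$ remain far apart. So $r$ can be incremented and compared exactly, which is enough to simulate a counter machine. Appendix~\ref{app-three} gives the full proof.
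\end{proof}

Applied to a universal Turing machine, the theorem gives one router that is universal for every transformer in a neighborhood of $\F_\circ$.

\subsection{Four Contexts Suffice for an Untrained Transformer}

For tokens $a$ and $q$, the limit $\F^\infty(a,q)=\lim_{m\to\infty}\F(a^mq)$ exists (Lemma~\ref{lem-limit}). Call $\F$ \emph{responsive} if, for some $a$ and $q$, the vectors $\F(q)$ and $\F^\infty(a,q)$ have no maximizing entry in common.

\begin{theorem}
\label{th-random}
(1) If $\F$ is responsive, then every Turing machine is robustly memorized by a four-context agent with transformer $\F$.

(2) Fix the depth, width and number of heads, and let all parameters be independent standard Gaussians. Then $\F$ is responsive with probability tending to $1$ as $|\Sigma|\to\infty$.
\end{theorem}
\begin{proof}[Proof idea]
The answer on $a^mq^j$ changes when $j$ is of order $m$. This gives a timer that can be used once, and a fourth context lets the router replace it. For (2), the two logit vectors are imperfectly correlated Gaussian vectors, which rarely have the same maximizer. Appendix~\ref{app-random} gives the full proof.
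\end{proof}

\section{Conclusions}

We determined the smallest number of contexts with which a robust agent without memory tools is Turing complete. Two contexts give exactly the regular languages, and enlarging the transformer does not help. Three contexts give all computable functions with a transformer of width two. The external memory and tools of earlier constructions are thus unnecessary for Turing completeness, but removing them makes the time for arithmetic at least doubly exponential.

\medskip
\noindent{\bf Limitations.}
Our simulation has a tower-type slowdown, and the optimal slowdown is open. It needs logits of constant accuracy on arbitrarily long contexts, which fixed-precision attention with underflow does not provide. The lower bounds cover robust agents and, when the frequencies are frozen, periodic transformers. They do not cover frequencies frozen at irrational multiples of $\pi$. Without clearing, we know only that the threshold lies between three and six.

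\appendix

\section{Finite Description of Long Contexts}
\label{app-shape}

In this section we prove Lemma~\ref{lem-shape}. The \emph{profile} of $s$ is the function $\pi_s:[0,1]\to\R^\Gamma$ whose value at $\tau$ is the count vector of the first $\lfloor\tau|s|\rfloor$ positions, divided by $|s|$.

\begin{lemma}
\label{lem-profile}
For every periodic $\F$ and $\eta>0$, there is $\gamma>0$ with the following property. If $s,s'$ have length at least $1/\gamma$ and the same last color, and $\sup_\tau\|\pi_s(\tau)-\pi_{s'}(\tau)\|\le\gamma$, then $\|\F(s)-\F(s')\|_\infty\le\eta$.
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $s_m,s_m'$ for $\gamma=1/m$. A profile is $1$-Lipschitz up to an error $1/|s|$. After passing to a subsequence, both sequences of profiles converge uniformly to the same Lipschitz function $\pi=(\pi_b)_{b\in\Gamma}$, and the last color is constant. It suffices to show that $\F(s_m)$ has a limit that depends only on $\pi$ and this color.

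Write $n=|s_m|$, and let $a_j$ be the color of position $j$. We claim that there are bounded continuous functions $g_\ell$ on $(0,1]\times\Gamma$, depending only on $\pi$, such that for every $\tau_0>0$,
\[
x_j^\ell=g_\ell(j/n,a_j)+o(1)\qquad\text{uniformly for }j\ge\tau_0n.
\]
For $\ell=0$, take the embedding. Assume the claim for $\ell-1$. By periodicity, a score is a continuous function of the two states and the two colors involved. After division by $n$, the numerator and the denominator of each attention average therefore have the form
\[
\frac1n\sum_{i\le j}\varphi(x_j^{\ell-1},a_j,x_i^{\ell-1},a_i),
\]
with $\varphi$ bounded and uniformly continuous on the bounded set of states. The terms with $i\le\tau_1n$ contribute $O(\tau_1)$. In the other terms, replace the states by $g_{\ell-1}$. This gives Riemann--Stieltjes sums with equicontinuous integrands, which converge uniformly in $j$. Letting $\tau_1\to0$ and writing $\tau=j/n$, we find that the sum equals
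\[
\sum_{b\in\Gamma}\int_0^\tau\varphi\bigl(g_{\ell-1}(\tau,a_j),a_j,g_{\ell-1}(\sigma,b),b\bigr)\,d\pi_b(\sigma)+o(1).
\]
The integral is continuous in $\tau>0$, and for a denominator it is $\Omega(\tau)$. The rest of the layer is continuous, so the claim holds for $\ell$. Finally take $\ell=L$ and $j=n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-shape}]
For (1), cut $s$ at the distances $\lfloor(h/\varepsilon)(1-\rho^{-j})\rfloor$ from its right end, for $0\le j\le M$. The length of block $e_j$ is within $1$ of $h\rho^{-j}$. Choose $v_j$ within $\varepsilon/2$ of $\#e_j/|e_j|$. If $h_0$ is large, the total error is at most $\varepsilon h\rho^{-j}$. Since $|s|<\rho h/\varepsilon$ and $\rho^{-M}\le\varepsilon$, fewer than $2h+1$ tokens remain.

For (2) and (3), let $s$ have shape $(v_j)$ at scale $h\ge1$. The implied constants below are absolute. We have $\sum_{j\le M}\rho^{-j}=1/\varepsilon-O(1)$, so the errors of all blocks add up to $O(h)$, and $|s|=h/\varepsilon+O(h)$. The prefix before $e_j$ has length $h\sum_{i>j}\rho^{-i}+O(h)$ and count vector $h\sum_{i>j}\rho^{-i}v_i+O(h)$. Consecutive such prefixes differ in length by $O(h)$. Thus the shape and the scale determine the count vector of every prefix up to $O(h)$, and the shape alone determines the profile up to $O(\varepsilon)$.

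In (3), $|h-h'|/\varepsilon=O(h)$. So the lengths of $sz$ and $s'z$ differ by $O(h)$, and so do the count vectors of their prefixes of equal length. Here $z$ has the same colors in both words, because $|s|\equiv|s'|\pmod P$. Both words have length $\Omega(h/\varepsilon)$, so their profiles differ by $O(\varepsilon)$. Now choose $\varepsilon$ small and then $h_0$ large, and apply Lemma~\ref{lem-profile}.
\end{proof}

\section{Incompleteness of Two-Context Agents}
\label{app-two}

In this section we prove Theorem~\ref{th-two}. Fix a two-context agent with periodic $\F$, all of whose $c$-runs decide the language $\Lang$. Apply Lemma~\ref{lem-shape} with $\eta=c/4$. Write $w\equiv_Nw'$ if $wz\in\Lang\Leftrightarrow w'z\in\Lang$ for all $z$ with $|z|\le N$.

\begin{proposition}
\label{prop-classes}
The relation $\equiv_N$ has $(\ln N)^{O(1)}$ classes.
\end{proposition}

This implies the theorem. If $\equiv_N$ and $\equiv_{N+1}$ coincide for some $N$, then all later relations coincide with them, and $\Lang$ is regular. Otherwise $\equiv_N$ has more than $N$ classes for every $N$, contrary to the proposition.

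For the rest of the section $N$ is large. The estimates $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$, and depend only on the agent and the constants already fixed. Put
\[
\kappa=(\ln N)^{-2},\qquad K=2\log_\rho N,\qquad H=\text{the least power of $\rho$ that is at least }N^4.
\]
Thus $\rho^K=N^2$ and $\kappa K=o(1)$. A context is \emph{long} if its length is at least $H/\varepsilon$, and \emph{short} otherwise. The \emph{level} of a long context at scale $h$ is $\log_\rho(h/H)$, and a short context has level $0$. A \emph{life} of a context is a maximal period in which it is not cleared.

\subsection{Abstract States and Followers}

An \emph{abstract state} has three parts.
\begin{itemize}
\item A \emph{frame}: the router state, the content of each short context, and a shape and a last color for each long context. Once the short contents are given, there are $O(1)$ frames.
\item For each long context, a nonnegative \emph{progress} vector $y\in\R^\Gamma$ with $\|y\|\le1$.
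\item A labeling of the contexts as \emph{lower} and \emph{higher}, and two \emph{gaps} $u,d\in[0,\infty]$. The \emph{abstract levels} of the lower and the higher context are $u$ and $u+d$.
\end{itemize}

We assign an abstract state to each configuration. Use the canonical shapes and scales, and zero progress. Let $u^*$ be the smaller level and $d^*$ the difference of the levels. Both are integers. To obtain $u$ and $d$, replace each of them by $\infty$ if it is at least $N^3$, and otherwise round it down into $\{0\}\cup\{(1+\kappa)^j:j\ge0\}$.

Put two configurations in the same class if their abstract states agree, except that short contexts need only have the same type. There are $(\ln N)^{O(1)}$ classes. Fix $C(w)$ and $C(w')$ in one class, and $z$ with $|z|\le N$. Every $c$-run from $C(w)$ on the remaining input $z$ halts with the verdict for $wz$, and likewise for $w'$. We must show that the two verdicts agree.

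Replace the short contexts of $C(w')$ by those of $C(w)$. By Lemma~\ref{lem-shape}(3), the answers of any $(c/2)$-run from the new configuration form a $c$-run from $C(w')$. We now have two configurations with the \emph{same} abstract state, and
\begin{equation}
\label{eq-safe}
\text{from each of them, every $(c/2)$-run on $z$ halts with the corresponding verdict.}
\end{equation}

We will define an \emph{abstract run}, which depends only on this abstract state and on $z$. From each of the two configurations we construct a real run, called a \emph{follower}, that passes through the same frames. For each long context, a follower keeps a real level $\ell^*$, the scale $h^*=H\rho^{\ell^*}$, and an \emph{open block}. The open block starts empty and collects the tokens that are appended. Stars always denote the follower's quantities. We maintain the following invariants.
\begin{itemize}
\item[(I1)] The real levels are ordered as the labels say. If $u$ is finite, then $|u^*-u|\le\kappa u$, and likewise for $d$.
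\item[(I2)] A context of infinite abstract level has $\ell^*\ge N^2/2$. If $d=\infty$, then $d^*\ge N^2/4$, except during jumps of kind (c) below, when $d^*\ge N-O(1)$.
\item[(I3)] The count vector of an open block is within $o(h^*)$ of $h^*y$.
\end{itemize}
Invariants (I1) and (I3) are required at the end of each step and jump defined below. When a block is closed, (I3) is required just before the closing.

\subsection{Steps}

A short context is answered greedily, with a fixed rule for ties. A long context is answered with the greedy token of a fixed word that has the recorded shape, at a scale at least $h_0$, and the recorded last color. If there is no such word, a fixed token is used. While the shapes are held fixed and nothing is read, the frame therefore evolves deterministically.

If $u+d\le2K$, the abstract run \emph{stops}. Otherwise it makes a \emph{step}. It follows the evolution of the frame until the router halts, reads, clears a long context, or makes a short context long, or until a frame recurs. This path has $O(1)$ instructions if both contexts are long. It has $O(H)$ instructions if one is short. Indeed, that context is empty $O(1)$ times, and between these times it takes $O(H)$ values, each for $O(1)$ instructions.

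\medskip
\noindent{\bf Steps without recurrence.}
The follower executes the path. A context that becomes long gets its canonical shape, level $0$ and progress $0$. If a long context is cleared, the surviving context is labeled higher, $u$ becomes $0$, and $d$ becomes the survivor's abstract level. This preserves (I1).

The clearing of a long context is a \emph{handover}, unless the previous clearing of a long context concerned the same context. At a handover, the survivor's progress is set to $0$, and the follower abandons its open block and starts a new one. A context survives at most one handover in each life.

\medskip
\noindent{\bf Steps with recurrence.}
The path consists of a prefix and a cycle. Let $w_i$ be the count vector that the cycle appends to the long context $i$. If all $w_i$ vanish, the abstract run is \emph{stuck}. Otherwise call the long contexts with $w_i\ne0$ \emph{active}, with one exception: if there are two of them and $d>K$, only the lower one is active.

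Let $j$ be the lowest active context. Add $\theta w_j$ to $y_j$. If the other context $i$ is active, add $\theta\rho^{-d}w_i$ to $y_i$. Here $\theta\in[0,1]$ is the least number for which the progress of an active context has norm $1$. The follower executes the prefix and then $\lfloor\theta h_j^*\rfloor$ cycles. That active context then \emph{closes a block}. If there is a tie, only the lower one does so.

\medskip
\noindent{\bf Closing a block.}
Choose $v\in\Net$ within $\varepsilon/2$ of $y$ by a fixed rule. Change the shape from $(v_1,\dots,v_M)$ to $(v,v_1,\dots,v_{M-1})$, set $y=0$, and raise the abstract level by $1$. Explicitly, $(u,d)$ becomes $(u,d+1)$ if the context is the higher one. If it is the lower one, $(u,d)$ becomes $(u+1,d-1)$ when $d\ge1$, and $(u+d,1-d)$ with the labels exchanged when $d<1$.

The follower closes its open block and starts a new one. It raises the real level by $\alpha$, where $\alpha=d^*/d$ if $0<d<\infty$ and $\alpha=1$ otherwise. We have $|\alpha-1|\le\kappa$. If $d$ is finite, then $d^*=\alpha d$ holds before and after the closing. In all cases, the increment of $u^*$ is $\alpha$ times that of $u$. Hence (I1) is preserved.

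\medskip
We record one consequence of these rules. Here and below, $X$ and $Y$ denote the two contexts.
\begin{itemize}
\item[($\star$)] While $X$ closes no block and nothing is read, the frame and the progress of $Y$ after a step are determined by their values before it.
\end{itemize}

\subsection{Jumps}

Steps ignore small contributions to the progress, and they never exhaust an infinite gap. Both effects matter in long loops, which we treat separately.

After each step, the abstract run looks for a \emph{loop}. This is a nonempty final segment of the run that contains no read, has the same frame at both ends, and is of one of the following kinds. In kinds (a)--(c), it must also contain no jump and no handover.
\begin{itemize}
\item[(a)] $Y$ is empty at both ends. $X$ is long throughout and closes no block.
\item[(b)] Both contexts are long throughout. At the start, $Y$ is higher, has progress $0$, and $d>K$. $X$ closes no block.
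\item[(c)] Both contexts are long and $d=\infty$ throughout. The progress vectors agree at both ends, and the lower context closes a block.
\item[(d)] The segment starts and ends just after a handover. These handovers, and all between them, leave $d=\infty$.
\end{itemize}
If there is a loop, we take the first applicable kind and its shortest loop, and make a \emph{jump}. Afterwards the jump is regarded as attached to the step before it, and no later loop starts between the two. In particular, a handover followed by a jump of kind (d) will leave $d$ finite.

\medskip
\noindent{\bf Kinds (a) and (b).}
The follower repeats the steps of the loop, with $\alpha=1$. Each repetition appends to $X$ a count vector $w$ that is the same for both followers and all repetitions. In (a), this is because $Y$ starts empty and determines all numbers of cycles; see Lemma~\ref{lem-count}(1). In (b), it is because no cycle appends to $X$, since $X$ would otherwise be the only active context.

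If $w=0$, the abstract run is stuck. Otherwise the follower makes $\lceil(1-\|y_X\|)h_X^*/\|w\|\rceil$ repetitions, and $2N^3$ further ones in (b). The abstract run adds $(1-\|y_X\|)w/\|w\|$ to $y_X$, and in (b) it sets $d=\infty$. Then $X$ closes a block.

\medskip
\noindent{\bf Kind (c).}
The follower repeats the loop until $d^*\le N$ at the end of a repetition. The abstract run sets $(u,d)=(\infty,N)$.

\medskip
\noindent{\bf Kind (d).}
The abstract states at the two ends are identical. The follower repeats the loop, including the jumps in it, until $d^*\le N^2$ at the end of a repetition. The abstract run sets $d=N^2$.

\begin{lemma}
\label{lem-count}
Consider a segment of the abstract run that contains no read.

(1) Suppose that $X$ stays long and closes no block, and that there is no handover. Then $Y$ is cleared while long only $O(1)$ times. In a loop of kind (a), $Y$ has level $O(1)$, $X$ is never active, and $\|w\|=O(H)$.

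(2) If in addition $Y$ is higher and $d>K$ throughout, the segment has $O(1)$ steps. In particular, $\|w\|=O(1)$ in a loop of kind (b).

(3) If both contexts are long and $d=\infty$ throughout, and there is no jump, the segment has $O(1)$ steps.

(4) The segment contains only $O(1)$ consecutive handovers that leave $d=\infty$.
\end{lemma}
\begin{proof}
(1) The hypotheses allow only jumps of kind (c). Suppose that one occurs after a clearing of $Y$. Its loop lies after that clearing, so $X$ closes no block in it. By ($\star$), the loop then repeats for the rest of the segment, and $Y$ is not cleared again. So there is no jump between two clearings of $Y$. Equal frames after two clearings give a loop of kind (a), whose jump closes a block of $X$ or is stuck. This proves the first assertion.

In a loop of kind (a), $Y$ closes $O(1)$ blocks in each life. Otherwise two closings would leave the same frame, and by ($\star$) $Y$ would not be cleared. The abstract level of $X$ exceeds $2K$, so $d>K$ throughout. If $X$ were active, it would be the only active context and would close a block. The loop thus has $O(1)$ steps, and the follower spends $O(H)$ instructions on each.

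(2) Every step, except a halting one, closes a block of $Y$. At most one jump of kind (c) occurs, because a second one would require $X$ to close a block after the first. Equal frames after two steps, with no jump between them, give a loop of kind (b).

(3) Every step, except a halting one, has exactly one active context. It sets the progress of that context to $0$ and leaves the other unchanged. So the pair of progress vectors takes at most three values. After $O(1)$ steps, the frame and this pair repeat. The repetition gives a loop of kind (c) if the lower context closed a block, and of kind (b) otherwise.

(4) After such a handover, one context is empty and the other is long, so there are $O(1)$ possible frames. A repetition gives a loop of kind (d).
\end{proof}

\subsection{Verification of the Invariants}

We argue by induction along the run of a follower. There are at most $N+1$ reads.

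\medskip
\noindent{\bf Step 1: infinite levels.}
Real levels do not decrease during a life. An abstract level becomes infinite in one of three ways. It may be infinite at the start, or become so by a jump of kind (b); in both cases the real level is at least $N^3$. It may also become infinite by a jump of kind (c); then the real level is at least that of the other context minus $N$.

Consider the period from one handover to the next, and let $X$ be the survivor of the first. It lives through the whole period. If its abstract level is infinite at the beginning, let $\mu$ be the minimum of $N^3$ and its real level at that time. Otherwise let $\mu=N^3$. In the first case, every infinite level in the period has $\ell^*\ge\mu-N$. In the second, $X$ can acquire an infinite level only with $\ell^*\ge\mu-N$, and then $Y$ only with $\ell^*\ge\mu-2N$. Before the first handover, no long context is cleared, and the same bound holds with $\mu=N^3$. So each period loses at most $2N$.

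By Lemma~\ref{lem-count}(4), at most $O(N)$ consecutive handovers leave $d=\infty$. Outside jumps of kind (d), infinite levels therefore have $\ell^*\ge N^3-O(N^2)$. Inside such a jump, each repetition starts with $d^*>N^2$ and has $O(1)$ handovers, so infinite levels have $\ell^*\ge N^2-O(N)$. This proves the first part of (I2). The jump ends with $d^*=N^2-O(N)$, which satisfies (I1).

\medskip
\noindent{\bf Step 2: an infinite gap $d$.}
The value $d=\infty$ arises at the start, at a jump of kind (b), or when a long context is cleared. At each of these moments $d^*\ge N^2/2$. After the most recent one, $d^*$ decreases only when the lower context closes a block, and then by $1$. By Lemma~\ref{lem-count}(3), this happens $O(N)$ times in the abstract run. Hence $d^*\ge N^2/4$.

A loop of kind (c) has $O(1)$ steps. So $d^*\ge N-O(1)$ throughout its jump, and the jump ends with $d^*=N-O(1)$. This completes (I2), and it shows that (I1) holds after the jump. Jumps of kinds (a) and (b) leave every finite gap unchanged until the final closing, so they also preserve (I1).

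\medskip
\noindent{\bf Step 3: open blocks.}
Consider one open block of $X$, with real level $\ell^*$ and scale $h^*\ge N^4\rho^{\ell^*}$. No block extends across a handover. A block inside a jump of kind (d) is therefore covered by the same analysis as the others. If $X$ closes blocks inside a loop of kind (a), (b) or (c), then each of its blocks meets $O(1)$ steps of the repetitions. We set aside, for the moment, a final jump of kind (a) or (b) in which $X$ is the waiting context.

We count the steps that meet the block. By Lemma~\ref{lem-count}(1), $Y$ is long in $O(N)$ lives, and $O(N)$ steps start with $Y$ short. In each life, Lemma~\ref{lem-count}(2) allows $O(N)$ closings that leave $Y$ higher with $d>K$. Every other closing of $Y$, including those in a jump of kind (c), leaves its real level at most $\ell^*+2K$. It raises that level by at least $1/2$, so there are $O(\ell^*+K)$ such closings in each life. In total, $O(N(N+\ell^*))$ steps meet the block.

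The difference between the count vector of the block and $h^*y$ has five sources.
\begin{enumerate}
\item Paths and rounding while $Y$ is long cost $O(1)$ per step. Their total is $O(N(N+\ell^*))=o(h^*)$.
\item Paths and rounding while $Y$ is short cost $O(NH)$ in total. If there is such a step, then the abstract level of $X$ exceeds $2K$. So $\ell^*\ge K$ and $h^*\ge N^2H$, and the total is $o(h^*)$.
\item If both contexts are active and $X$ is higher, the follower uses $\rho^{-d^*}$ in place of $\rho^{-d}$. Since $|d^*-d|\le\kappa K=o(1)$, this is a relative error $o(1)$ in a total progress of norm at most $1$.
\item If a cycle appends to $X$ although $X$ is not active, then $Y$ is lower, $d>K$, and $Y$ closes a block. The step appends $O(h_Y^*)$ tokens, where $h_Y^*=O(h^*/N^2)$ by (I1) and (I2). The scales $h_Y^*$ grow geometrically within a life of $Y$. Summing over $O(N)$ lives gives $O(h^*/N)$.
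\item The final jump costs $O(H)$ in kind (a), where $h^*\ge N^2H$. It costs $O(N^3)$ in kind (b).
\end{enumerate}
Each contribution is $o(h^*)$, which proves (I3). An open block only grows, so its length is at most $2h^*$ at all times.

\medskip
\noindent{\bf Step 4: the follower is a $(c/2)$-run.}
We check that each long context has its recorded shape at scale $h^*$. Its $j$-th most recent closed block, counting the canonical blocks, has a nominal size between $h^*\rho^{-j(1+\kappa)}$ and $h^*\rho^{-j(1-\kappa)}$. By (I3) and Lemma~\ref{lem-shape}(1), its count vector differs from this size times its recorded vector by a relative error at most $\varepsilon$. Since $\kappa M=o(1)$, the last $M$ blocks satisfy the definition of a shape.

The other tokens lie in older blocks (at most $2h^*$), in the canonical remainder (at most $3h^*$), in one abandoned block (at most $2h^*$), and in the open block (at most $2h^*$). Together they number fewer than $10h^*$. By Lemma~\ref{lem-shape}(2), every answer has a logit within $2\eta=c/2$ of the maximum.

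\subsection{Proof of Proposition~\ref{prop-classes}}

By (\ref{eq-safe}), no follower runs forever. This has three consequences. First, the repetitions in jumps of kinds (c) and (d) come to an end. Second, the abstract run is never stuck, since a follower could otherwise repeat the cycle or loop forever without enlarging the open block of any waiting context. Third, the abstract run is finite, since every step executes an instruction or closes a block, and closed blocks are nonempty.

So the abstract run halts or stops. If it halts, both followers halt in the same router state. If it stops, then $u+d\le2K$. By (I1), corresponding real levels of the two followers differ by at most $4\kappa K\le1$. Their long contexts thus satisfy Lemma~\ref{lem-shape}(3), and their short contexts and router states are equal. The answers of the greedy continuation of one follower then form a $(c/2)$-run from the other. In both cases, (\ref{eq-safe}) shows that the verdicts for $wz$ and $w'z$ agree. Hence $w\equiv_Nw'$. This proves Proposition~\ref{prop-classes} and Theorem~\ref{th-two}. \qed

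\section{Turing Completeness of Three-Context Agents}
\label{app-three}

In this section we prove Theorem~\ref{th-three}. We use the following classical fact \citep{minsky}. Every Turing machine is simulated by a finite program that reads its input letter by letter, prints its output letter by letter, and has two counters with increment, decrement and zero test.

\subsection{Exact Counting with Inexact Registers}

A \emph{register} with constant $\Lambda\ge2$ has a \emph{size} $t$, which the router cannot see, and supports two operations. A \emph{reset} sets the size to a constant $t_0$, which can be chosen arbitrarily large. A \emph{lap} consists of $n$ \emph{ticks}, where $t\le n\le\Lambda t$, and leaves a size in $[2t,\Lambda t]$. The router does not control $n$, and learns only at the last tick that the lap is over. It may interleave the ticks of different registers.

\begin{lemma}
\label{lem-reg}
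A router with three registers can simulate every two-counter program. So can a router with six registers that are reset only at the start.
\end{lemma}
\begin{proof}
Let $C=1+\Lambda^2\log_2\Lambda$, and choose $t_0$ with $2Ct_0\le2^{t_0}$. Define
\[
a_0=b_0=t_0,\qquad a_{r+1}=2^{a_r},\qquad b_{r+1}=2^{Cb_r}.
\]
Then $2Cb_r\le a_{r+1}$ for all $r$. This holds for $r=0$, and by induction
\[
2Cb_{r+1}\le2^{2Cb_r}\le2^{a_{r+1}}=a_{r+2}.
\]
Say that a register has \emph{rank} $r$ if its size lies in $[a_r,\Lambda b_r]$. It is \emph{fresh} if its size is moreover at most $b_r$.

\medskip
\noindent{\bf Raising a rank.}
Let $X$ have rank $r$, and let a helper $Y$ have size at most $b_r$. Run a lap of $X$, and after each tick run a whole lap of $Y$. The number of ticks lies in $[a_r,\Lambda^2b_r]$. The final size of $Y$ therefore lies in
\[
[\,2^{a_r},\;b_r\Lambda^{\Lambda^2b_r}\,]\subseteq[a_{r+1},b_{r+1}].
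\]
So $Y$ is fresh of rank $r+1$, and the router exchanges the names of $X$ and $Y$. The old $X$ has size at most $\Lambda^2b_r\le b_{r+1}$. It can thus serve as the helper for the next raise without a reset.

\medskip
\noindent{\bf Comparing ranks.}
Let $X$ and $Y$ be fresh, with different ranks. Run one lap of each, alternating their ticks. If the smaller rank is $r$, its lap has at most $\Lambda b_r<a_{r+1}$ ticks, and so it ends first. Both registers keep their ranks.

\medskip
\noindent{\bf Three registers.}
Store integers $R\ge1$ and $S\ge0$ as the ranks $2R$ and $2S+1$. The third register is the helper, and it is reset before each raise. An increment takes two raises. Setting $S=0$ takes a reset and one raise. The two ranks are never equal, so a comparison tests whether $S\ge R$. For constants $e,f\ge1$, define the procedure
\[
\mathrm{Pass}(e,f):\qquad S:=0;\quad\text{repeat }\{R:=R+e;\ S:=S+e+f\}\text{ until }S\ge R.
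\]
Both registers are fresh at every test. If $f$ divides the initial value $R_0$, the procedure takes exactly $R_0/f$ rounds and ends with $R=R_0(e+f)/f$.

Represent the counters $n_1,n_2$ by $R=2^{n_1}3^{n_2}5^j$, where $j$ is arbitrary, and start with $R=1$. Let $p\in\{2,3\}$ be the prime of a counter. Then $\mathrm{Pass}(p-1,1)$ increments it, and $\mathrm{Pass}(5-p,p)$ decrements it if it is positive. Finally, $\mathrm{Pass}(4,1)$ changes neither counter and takes $R_0$ rounds. Counting these rounds modulo $p$ gives the zero test.

\medskip
\noindent{\bf Six registers.}
Group the registers into three pairs. In each pair, one register holds a rank and the other is its helper. Store $R_1,R_2,S\ge0$ as the ranks $2R_1$, $2R_2$ and $2S+1$, and let counter $i$ be $R_i-S$. To increment it, increment $R_i$. To decrement it, increment the other two numbers. To test it for zero, increment all three numbers, which makes their registers fresh, and test whether $S\ge R_i$.
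\end{proof}

\subsection{Proof of Theorem~\ref{th-three}}

It remains to implement a register in one context. Change the parameters of $\F_\circ$ by at most $c$. The matrices $A_n$ have norm at most $1$, so all scores are $O(c^2)$, whatever the frequencies. The attention weights at position $j$ are then $(1+O(c^2))/j$, and the logits change by $O(c)$, uniformly over all contexts. Choose $c\le1/10$ so that they change by at most $1/20$. In a $c$-run, the answer is then never the end symbol, and it is the sign of $g(s)$ from (\ref{eq-g}) whenever $|g(s)|>1/10$.

A register of size $t\ge40$ is a context of length $t$ with mean $\sigma\mu$. Here $\mu\in[0.4,0.6]$, and the router remembers the sign $\sigma$. Take $t_0\ge40$ divisible by $4$. A reset clears the context and appends $3t_0/4$ tokens $+1$ and $t_0/4$ tokens $-1$. At the start, no clearing is needed.

A tick appends $-\sigma$ and asks. The lap ends when the answer is $\sigma$. After $n$ ticks the mean is $-\sigma\mu_n$, where
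\[
\mu_n=\frac{n-\mu t}{t+n},\qquad\text{and}\qquad g=-\sigma(1-2\mu_n).
\]
The lap cannot end while $\mu_n<0.45$, and it must end once $\mu_n>0.55$. The sequence $\mu_n$ increases to $1$ in increments of at most $2/t\le0.05$. So the lap ends with $\mu_n\in[0.45,0.6]$, and
\[
\frac nt=\frac{\mu+\mu_n}{1-\mu_n}\in[1,3].
\]
The context is now a register with sign $-\sigma$ and size $t+n\in[2t,4t]$. Lemma~\ref{lem-reg} with $\Lambda=4$ completes the proof. \qed

\section{Turing Completeness with Untrained Transformers}
\label{app-random}

In this section we prove Theorem~\ref{th-random}. Let $V_\ell=\sum_rW^V_{\ell,r}$. Let $x_\ell^a$ and $x_\ell^q$ be the states of the one-token words $a$ and $q$ after layer $\ell$. Define $x^\infty_0=x_0^q$ and
\[
x^\infty_\ell=G_\ell(x^\infty_{\ell-1}+x^a_{\ell-1}V_\ell).
\qquad\text{For comparison,}\qquad
x^q_\ell=G_\ell(x^q_{\ell-1}+x^q_{\ell-1}V_\ell).
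\]

\begin{lemma}
\label{lem-limit}
The limit $\F^\infty(a,q)$ exists and is the image of $x_L^\infty$ under the output layer. For every $\eta>0$ there is an integer $D$ such that, for all $m,j\ge1$,
\[
\|\F(a^mq^j)-\F^\infty(a,q)\|_\infty\le\eta\ \text{ if }j\le m/D,
\qquad
\|\F(a^mq^j)-\F(q)\|_\infty\le\eta\ \text{ if }j\ge Dm.
\]
One $D$ works for all parameters in a given bounded set.
\end{lemma}
\begin{proof}
An average of equal vectors does not depend on the weights, so the first $m$ positions all have the states $x^a_\ell$. If $j\le m/D$, then by (\ref{eq-dilute}) the last position gives them total weight $1-O(1/D)$ in every head. By induction on $\ell$, its states are $x^\infty_\ell+O(1/D)$.

For the second bound, fix an integer $J\ge2$. We claim that every position beyond $J^\ell m$ has state $x^q_\ell+O(1/J)$ after layer $\ell$. This is clear for $\ell=0$. By (\ref{eq-dilute}), such a position gives all but $O(1/J)$ of its attention to positions beyond $J^{\ell-1}m$, which gives the induction step. Take $D=J^L$ with $J$ large.
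\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-random}]
(1) Let $a,q$ witness responsiveness, and let $Z$ be the set of maximizers of $\F(q)$. Choose $\delta>0$ such that, in each of $\F(q)$ and $\F^\infty(a,q)$, every non-maximal entry is at least $\delta$ below the maximum. Both vectors are continuous in the parameters. Choose $c<\delta/5$ such that perturbations of size $c$ move them by at most $\delta/10$, and apply Lemma~\ref{lem-limit} with $\eta=\delta/10$. In every $c$-run of a perturbed transformer, the answer on $a^mq^j$ then lies outside $Z$ if $j\le m/D$, and inside $Z$ if $j\ge Dm$.

Represent a register of size $t$ by the context $a^{Dt}$. A lap uses an empty spare context. Each tick appends $2D$ copies of $a$ to the spare, appends $q$ to the register, and asks on the register. The lap ends at the first answer in $Z$, after $n$ ticks with $t<n\le D^2t$. The spare becomes the register, with size $2n$, and the old context is cleared. This is a register with $\Lambda=2D^2$.

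Now run the three-register simulation of Lemma~\ref{lem-reg}. A comparison does not use the helper, so it needs two registers and two spares. In a raise, the source is discarded afterwards, so its lap needs no spare. A raise therefore needs three registers and one spare. Four contexts suffice in both cases.

(2) Fix tokens $a\ne q$. If $x$ and $x'$ are fixed vectors, not both zero, and $U$ is a matrix of independent Gaussians, then $x+x'U\ne0$ almost surely. We apply this twice in each layer, conditionally on the parameters used before. The arguments of $G_\ell$ in $x^q_\ell$ and $x^\infty_\ell$ differ by
\[
(x^q_{\ell-1}-x^\infty_{\ell-1})+(x^q_{\ell-1}-x^a_{\ell-1})V_\ell .
\]
Almost surely, the second bracket is nonzero for $\ell=1$, and the first is nonzero for $\ell>1$ by induction. So the arguments differ. Taking $U=E'_\ell$ shows that their images under $G_\ell$ differ as well. Hence $x^q_L\ne x^\infty_L$ almost surely. The joint law of these two vectors does not depend on $|\Sigma|$.

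Condition on them, and let $n=|\Sigma|+1$. The vectors $(x^q_L,1)$ and $(x^\infty_L,1)$ are not parallel. After normalization, the pairs $(\F_b(q),\F_b^\infty(a,q))$ are thus $n$ independent copies $(\xi_b,\zeta_b)$ of a pair of standard Gaussians with correlation $\varrho\in(-1,1)$. In probability,
\[
\frac{\max_b\xi_b}{\sqrt{2\ln n}}\to1,\qquad
\frac{\max_b\zeta_b}{\sqrt{2\ln n}}\to1,\qquad
\frac{\max_b(\xi_b+\zeta_b)}{\sqrt{2\ln n}}\to\sqrt{2+2\varrho}<2 .
\]
A common maximizer would make the third ratio the sum of the first two. Its conditional probability therefore tends to $0$, and dominated convergence completes the proof.
\end{proof}

\end{document}
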